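\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def\E{{\rm E}}
\def\N{{\rm N}}
\def\Tr{{\rm Tr}}
\def\tr{{\rm t}}
\def\pr{{\rm pr}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\cP{{\mathcal P}}
\def\cG{{\mathcal G}}
\def\hatt{\widehat}
\def\tilda{\widetilde}

\title[Consistency and breakdown of the BJIC]
{Consistency and breakdown of Schwarz type criteria \\ for jump regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that a step function is observed with noise of unknown variance, and that its number of windows is chosen by minimising $n\log\hatt\sigma_d^2+cd\log n$ over $d\le d_{\max}$. The jump information criterion BJIC of Gr\o nneberg, Hermansen and Hjort has $c=3$, and the ordinary BIC has $c=2$. We determine how fast $d_{\max}$ and the true number of windows $d_0$ may grow. We assume that the jump sizes are bounded away from zero and infinity, that each true window holds many more than $\log n$ observations, and that $d_{\max}\ge d_0+2$. For normal errors, with $d_0=n^{\alpha+o(1)}$ and $n-d_{\max}=n^{\kappa+o(1)}$, the threshold for consistency is $c=\max\{1,2\alpha,3(1-\kappa)\}$. The BJIC penalty is exactly critical, and the criterion is consistent if and only if $n-d_{\max}\to\infty$. When all $d\le n-1$ are searched, it selects $n-1$ windows with limiting probability $0.550$. This probability exceeds $0.53$ for every bounded error density with finite variance. For normal observations of dimension $q\ge2$ with unknown covariance matrix, the corresponding criterion needs $n-d_{\max}$ to be at least of order $\log n/\log\log n$, and we find the sharp constant.
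\end{abstract}

\maketitle

\section{Introduction}
\label{section:intro}

Let $y_i=m(x_i)+\eps_i$ for $i=1,\ldots,n$, where the errors are i.i.d.\ with mean zero and unknown standard deviation $\sigma$, and where $m$ is constant on each of $d_0$ windows. The levels, the break points and $d_0$ are unknown. Write $n\hatt\sigma_d^2$ for the smallest residual sum of squares attainable with $d$ windows. \citet{GHH14} note that a break point is estimated at rate $n$ and a level at rate $\sqrt n$. An expansion of the marginal likelihood then leads them to
\begin{equation}
\label{eq:bjic}
{\rm BJIC}_d=-n\log\hatt\sigma_d^2-n-(3d-1)\log n,
\end{equation}
which is maximised over $d\le d_{\max}$. This is the case $\beta_n=3\log n$ of the selector
\begin{equation}
\label{eq:dhat}
\hatt d=\mathop{\rm argmin}_{d\le d_{\max}}\,\{n\log\hatt\sigma_d^2+\beta_nd\},
\end{equation}
while the ordinary BIC has $\beta_n=2\log n$.

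The derivation of (\ref{eq:bjic}) keeps $d$ fixed. The accompanying algorithms, however, are designed for data with very many windows, and they allow a window to consist of one observation. We therefore ask how far the criterion can be taken. The value $d=n$ must be excluded, since $\hatt\sigma_n=0$. Must anything else be excluded, and could a smaller penalty serve equally well? We answer these questions when the jump sizes are bounded away from zero and infinity, the true windows are long compared with $\log n$, and $d_{\max}\ge d_0+2$. This allows any $d_0=o(n/\log n)$.

Section \ref{section:few} studies the competition among models with at most $n/\sqrt{\log n}$ windows, and Section \ref{section:many} describes $\hatt\sigma_d^2$ for $d$ close to $n$. The two are combined in Section \ref{section:bjic}. Suppose that the errors are normal and that
$$\beta_n\sim c\log n,\qquad d_0=n^{\alpha+o(1)},\qquad n-d_{\max}=n^{\kappa+o(1)}.$$
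Then $\Pr(\hatt d=d_0)$ tends to one when $c$ is above, and to zero when $c$ is below,
\begin{equation}
\label{eq:cstar}
c^*=\max\{1,\ 2\alpha,\ 3(1-\kappa)\}.
\end{equation}
The three terms come from three ways of overfitting: isolating an extreme observation, splitting one of the true windows, and interpolating nearly all the data.

The largest possible value of $c^*$ is 3, which is the BJIC constant. That criterion thus needs a finer analysis. We show that for normal errors it is consistent if and only if $n-d_{\max}\to\infty$, however slowly. If instead $d_{\max}=n-1$, and the errors have any bounded density $g$ with finite variance, then
\begin{equation}
\label{eq:half}
\Pr(\hatt d=n-1)\to1-\exp\Bigl(-2\sqrt2\,\sigma\int g^2\Bigr)>0.53.
\end{equation}
The unrestricted BJIC is therefore wrong more often than not. For normal errors, changing the divisor in $\hatt\sigma_d^2$ from $n$ to $n-d$ restores consistency.

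In Section \ref{section:vector} the observations are normal vectors of dimension $q\ge2$ with an unknown covariance matrix. The reasoning behind (\ref{eq:bjic}) then gives a penalty of $(q+2)\log n$ per window. Here $n-d_{\max}\to\infty$ is no longer enough, and the transition occurs at
$$n-d_{\max}\sim\frac{2(q-1)}{q+2}\,\frac{\log n}{\log\log n}.$$
Some numerical values are given in Section \ref{section:illustrations}, and Section \ref{section:remarks} collects remarks on the scope of the results.

The closest earlier results are those of \citet{Yao88} and \citet{ZEF19}. Yao proved that the BIC is consistent for normal errors of unknown variance when $d_0$ and $d_{\max}$ are fixed. \citet[Corollary 3.1]{ZEF19} need no upper bound on $d$. They take the variance as known, use any $c>2$, and allow $d_0=o(\log n)$ and slowly shrinking jumps. Penalised least squares with the penalty set on the scale of the noise level is also studied by \citet{Boysen09}, \citet{WYR20} and \citet{VFLR23}, the last two allowing many jumps of small size. With a given noise level, the third term of (\ref{eq:cstar}) does not arise. For unknown variance, \citet{BGH09} give risk bounds and minimal penalties for general Gaussian model collections, including change-point models. Their focus is the estimation of the mean vector. In the different setting of Markov chains, \citet{CS00} showed that the BIC needs no prior bound on the order.

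A leading penalty of $3\log n$ per jump also appears in the modified BIC of \citet{ZS07}, and \citet{KT11} derive related criteria for multivariate models. Our proof in Section \ref{section:few} uses two familiar ideas. One is to reduce a multiple change-point problem to local ones, as in \citet{ZEF19}. The other is to count intervals only up to a precision proportional to their length, as in \citet{DS01}. The numerical bound in (\ref{eq:half}) rests on an extremal problem solved by \citet{HL56}. We are not aware of earlier versions of the joint threshold (\ref{eq:cstar}), of the limit law at $c=3$, or of the threshold for vector observations.

\section{The case of few windows}
\label{section:few}

We begin with the models that a statistician would normally entertain. The arguments are the same for vector observations, so in this section $y_i\in\mathbb R^q$ for a fixed $q\ge1$.

\subsection{The model and the criterion}

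The covariates are distinct, labelled in increasing order, and treated as fixed. Intervals such as $(s,t]$ refer to the indices $i$. A partition $\cP$ divides $(0,n]$ into $|\cP|$ nonempty intervals, its windows, and it has a break at $t$ if $t$ and $t+1$ lie in different windows. Let
$$R(\cP)=\sum_{I\in\cP}\sum_{i\in I}(y_i-\bar y_I)(y_i-\bar y_I)^\tr,
\qquad v_d=\min_{|\cP|=d}\det\{R(\cP)/n\}.$$
For $q=1$ we have $v_d=\hatt\sigma_d^2$. Refining a partition decreases $R(\cP)$ in the positive semidefinite order, so $v_d$ is nonincreasing in $d$. We let $\hatt d$ be the smallest minimiser of
$$J_d=\log v_d+\beta_nd/n$$
over $d\le d_{\max}$, and we write
$$k_n=n-d_{\max},\qquad L=\log n.$$
The following is assumed throughout the paper.

\begin{assumption}
\label{assumption:main}
The true curve, which may depend on $n$, has level $a_j$ on $(\tau_{j-1},\tau_j]$, where $0=\tau_0<\cdots<\tau_{d_0}=n$. The length $n_{\min}$ of its shortest window satisfies $n_{\min}/L\to\infty$, and $\delta\le|a_{j+1}-a_j|\le1/\delta$ for a fixed $\delta>0$. The errors are i.i.d.\ from a fixed distribution with mean zero and finite, positive definite covariance matrix. Finally, $\beta_n/L\to c\in(0,\infty)$ and $d_0+2\le d_{\max}\le n-q$.
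\end{assumption}

In particular $d_0=o(n/L)$. The conditions on the curve hold almost surely in the setting of \citet{GHH14}, where the step function is fixed and the covariates are drawn from a positive density. An invertible linear transformation of the $y_i$ leaves $\hatt d$ unchanged, so \emph{we normalise the error covariance matrix to be the identity $I_q$}. Constants $C$ may change from line to line, and `with high probability' means with probability tending to one.

Put $D_n=\lfloor n/\sqrt L\rfloor$, and call a partition \emph{admissible} if it has at most $\min(D_n,d_{\max})$ windows. For large $n$ this limit is at least $d_0+2$. Let $\tilda d$ be the smallest minimiser of $J_d$ over $d\le\min(D_n,d_{\max})$, and let $\tilda\cP$ be a partition attaining $v_{\tilda d}$. Note that $\hatt d=\tilda d$ whenever $\hatt d\le D_n$.

\begin{lemma}
\label{lemma:variance}
We have $R(\tilda\cP)/n\to I_q$ and $J_{\tilda d}\to0$ in probability.
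\end{lemma}

\begin{proof}
Fix an integer $b$ and form $\lfloor n/b\rfloor$ consecutive blocks of length $b$. Let $R_l$ be the scatter matrix of the errors in block $l$ about their average. These matrices are i.i.d.\ with mean $(b-1)I_q$. If $|\cP|\le D_n$, the breaks of $\cP$ and the true breaks together cut at most $D_n+d_0=o(n)$ blocks, and $R(\cP)$ dominates the sum of $R_l$ over the uncut blocks. For any $M$, the sum of $\Tr R_l$ over the cut blocks is at most
$$M(D_n+d_0)+\sum_l\Tr R_l\,1\{\Tr R_l>M\}.$$
Let $n$, then $M$, then $b$ tend to infinity. The law of large numbers shows that all eigenvalues of $R(\cP)/n$ are at least $1-o_\pr(1)$, uniformly over $|\cP|\le D_n$.

For the true partition, $R$ is dominated by $\sum_i\eps_i\eps_i^\tr$. Since $\beta_nd_0=o(n)$, we get
$$\log\det\{R(\tilda\cP)/n\}\le J_{\tilda d}\le J_{d_0}\le o_\pr(1).$$
Together with the eigenvalue bound, this gives both claims.
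\end{proof}

The lemma lets us remove the logarithm. Put $W=\{R(\tilda\cP)/n\}^{-1}$, $|z|_W^2=z^\tr Wz$ and $Q(\cP)=\Tr\{WR(\cP)\}$. Thus $Q(\cP)$ is the residual sum of squares for $\cP$ in the norm $|\cdot|_W$. Concavity of $\log\det$ gives
$$n\log\det R(\cP)-n\log\det R(\tilda\cP)\le Q(\cP)-Q(\tilda\cP),$$
and hence
\begin{equation}
\label{eq:linear}
Q(\tilda\cP)+\beta_n|\tilda\cP|\le Q(\cP)+\beta_n|\cP|
\quad\text{for all admissible }\cP.
\end{equation}

\subsection{The smallest penalty that works}

A plain union bound would charge a factor $N$ for each surplus break in an interval of length $N$. The next lemma will let us charge that factor only for every second break.

\begin{lemma}
\label{lemma:count}
For integers $\nu\ge0$ and $1\le N\le n$,
$$\sum\prod_{j=1}^\nu\frac1{\min(\ell_{j-1},\ell_j)}\le(\nu+1)(1+L)^\nu N^{\lfloor\nu/2\rfloor},$$
where the sum is over positive integers with $\ell_0+\cdots+\ell_\nu=N$.
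\end{lemma}

\begin{proof}
There are $\nu+1$ choices for the index $j^*$ of a largest $\ell_j$. For $j\ne j^*$, let $j'$ be the neighbour of $j$ in the direction of $j^*$. The product equals
$$\prod_{j\ne j^*}\frac1{\ell_j}\ \prod_{j\ne j^*}\max(1,\ell_j/\ell_{j'}).$$
In the second product, a factor with $j'=j^*$ equals one. Any single factor is at most $N$. So is the product of two successive factors on the same side of $j^*$, since $\max(1,x/y)\max(1,y/z)$ is one of $1$, $x/y$, $y/z$ and $x/z$. A side with $\nu'$ indices therefore contributes at most $N^{\lfloor\nu'/2\rfloor}$. Summing the first product over the $\ell_j$ with $j\ne j^*$ gives at most $(1+L)^\nu$.
\end{proof}

\begin{theorem}
\label{theorem:few}
Suppose that Assumption \ref{assumption:main} holds with normal errors, and that $\log d_0/\log n\to\alpha$. Then $\Pr(\tilda d=d_0)$ tends to one if $c>\max(1,2\alpha)$, and to zero if $c<\max(1,2\alpha)$.
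\end{theorem}

\begin{proof}
For an interval $I$ let $Z_I=|I|^{-1/2}\sum_{i\in I}\eps_i$. By a union bound and Lemma \ref{lemma:variance}, there are numbers $\eta_n\to0$ such that the event
$$\cG=\bigl\{\|W-I_q\|\le\eta_n\ \text{ and }\ |Z_I|\le3\sqrt L\ \text{ for all }I\bigr\}$$
has high probability. We work on $\cG$, where the order terms below are deterministic and uniform.

\smallskip
\emph{Step 1: every true break is found.} Suppose that $Q(\cP)+\beta_n|\cP|$ cannot be lowered by adding one or two breaks to $\cP$. If an interval $I$ lies in a window $I'$ of $\cP$, then
\begin{equation}
\label{eq:local}
|I|\,|\bar y_I-\bar y_{I'}|_W^2\le2\beta_n,
\end{equation}
since the left side is what we save by giving $I$ its own level. Let $r=\lceil BL\rceil$ for a constant $B$. If $\cP$ has no break within distance $r$ of a true break $\tau_j$, we can apply (\ref{eq:local}) to $(\tau_j-r,\tau_j]$ and $(\tau_j,\tau_j+r]$ with the same $I'$. This gives
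$$\delta\sqrt r\le6\sqrt L+2\{2\beta_n/(1-\eta_n)\}^{1/2}.$$
We fix $B$ so large that this fails for all large $n$. Then $\cP$ has a break within distance $r$ of every true break.

\smallskip
\emph{Step 2: surplus breaks force a large sum of squares.} Let $c>\max(1,2\alpha)$, and let $\cP^*$ minimise $Q(\cP)+\beta_n|\cP|$ over all partitions. It is enough to show that, with high probability, every such $\cP^*$ has $d_0$ windows. Indeed $\cP^*$ is then admissible, and (\ref{eq:linear}) shows that $\tilda\cP$ is itself such a minimiser. Step 1 gives $|\cP^*|\ge d_0$, so suppose that $|\cP^*|>d_0$.

Put $h=\lfloor\min(n_{\min}/3,L^2)\rfloor$, so that $h/L\to\infty$. For $0<j<d_0$, let zone $j$ consist of the positions within distance $h$ of $\tau_j$. The zones are disjoint. Call $j$ \emph{simple} if its zone contains exactly one break of $\cP^*$, and denote that break by $t_j$. By Step 1, $|t_j-\tau_j|\le r$. We also call $0$ and $d_0$ simple, with $t_0=0$ and $t_{d_0}=n$.

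There must be successive simple indices $i<l$ such that $\cP^*$ has $l-i-1+s$ breaks strictly between $t_i$ and $t_l$, with $s\ge1$. Let $f$ of these lie outside the zones. Each of the $l-i-1$ intermediate zones contains at least two breaks, so
\begin{equation}
\label{eq:budget}
(l-i-1)+f\le s.
\end{equation}
In particular, at most $2s$ breaks lie between $t_i$ and $t_l$. Together with $\tau_{i+1},\ldots,\tau_{l-1}$ they cut $(t_i,t_l]$ into at least two and at most $4s$ intervals, which we call pieces.

Compare $\cP^*$ with the partition in which the breaks between $t_i$ and $t_l$ are replaced by $\tau_{i+1},\ldots,\tau_{l-1}$. This has $s$ fewer windows. Give its new windows the true levels $a_{i+1},\ldots,a_l$, and let $e_u$ be the resulting residuals for $u\in(t_i,t_l]$. By optimality, the contribution of $(t_i,t_l]$ to $Q(\cP^*)$ is at most $\sum_u|e_u|_W^2-s\beta_n$. It is also at least the sum of squares obtained by fitting a separate level on each piece. Therefore
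$$\sum_{\text{pieces }I}\frac1{|I|}\Bigl|\sum_{u\in I}e_u\Bigr|_W^2\ge s\beta_n.$$

We have $e_u=\eps_u$ except possibly in the first and last pieces. If $i>0$, the first piece has length at least $h-r$. Move its left end from $t_i$ to $\tau_i$, and replace $e_u$ by $\eps_u$. This changes its sum by at most $r/\delta+3\sqrt{rL}=O(L)$, and its length by a factor $1+o(1)$. Since $L/\sqrt h=o(\sqrt L)$, the corresponding term changes by $o(L)$. If $i=0$, no change is needed. We treat the last piece in the same way. Replacing $W$ by $I_q$ changes each term by $o(L)$. We arrive at a division of $(\tau_i,\tau_l]$ into pieces with
\begin{equation}
\label{eq:large}
\sum_{\text{pieces }I}|Z_I|^2\ge s\{c-o(1)\}L.
\end{equation}

\smallskip
\emph{Step 3: such a division is unlikely to exist.} A \emph{pattern of order $s$} consists of indices $i<l$ with $l-i\le s+1$ and the following cuts of $(\tau_i,\tau_l]$. The \emph{fixed} cuts are $\tau_{i+1},\ldots,\tau_{l-1}$ and at most $2s$ other positions in the zones $i+1,\ldots,l-1$. In addition there are at most $s$ \emph{movable} cuts, placed at any other positions. A pattern has at most $5s$ pieces. Its weight is
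$$\prod_{\text{movable cuts}}\frac{2L}{\min(\ell,\ell')},$$
where $\ell$ and $\ell'$ are the lengths of the two pieces adjoining the cut. By (\ref{eq:budget}), Step 2 produces a pattern of order $s$, with the $f$ breaks outside the zones as its movable cuts.

Shift each of these cuts by an integer of absolute value at most $\min(\ell,\ell')/L$. This can be done in at least $\prod\{\min(\ell,\ell')/L\}$ ways. The order of the cuts is preserved and no piece more than doubles in length, so the resulting patterns are distinct and have total weight at least one. For a piece of length $\ell$, the sum of the errors changes by at most $6\sqrt\ell$ and the length by a factor $1+O(1/L)$. Hence $|Z_I|^2$ changes by $O(\sqrt L)$, and all the shifted patterns satisfy (\ref{eq:large}).

Choose $\max(1,2\alpha)<c_2<c_1<c$. We have shown that on $\cG$, for large $n$, the existence of a $\cP^*$ with $|\cP^*|>d_0$ implies
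\begin{equation}
\label{eq:weighted}
\sum_{s\ge1}\ \sum_{\text{patterns of order }s}\text{weight}\times
1\Bigl\{\sum_I|Z_I|^2\ge sc_1L\Bigr\}\ge1.
\end{equation}
We now bound the unconditional mean of the left side. For a given pattern, $\sum_I|Z_I|^2$ is chi-squared with at most $5sq$ degrees of freedom. By Chernoff's inequality, the indicator has mean at most
$$(1-c_2/c_1)^{-5sq/2}\,n^{-sc_2/2}.$$

Given $i$ and $l$, the zones offer at most $s(2h+1)$ positions, so the fixed cuts can be chosen in at most $(Ch)^{2s}$ ways. They divide $(\tau_i,\tau_l]$ into at most $3s+1$ stretches. The numbers of movable cuts in these stretches can be chosen in at most $2^{4s+1}$ ways. Apply Lemma \ref{lemma:count} to each stretch, and recall that $h\le L^2$. The total weight for given $i$, $l$ and $s$ is then at most
$$L^{Cs}(\tau_l-\tau_i)^{\lfloor s/2\rfloor}.$$
For $s=1$, the sum over $i$ and $l$ is at most $L^Cd_0$. For $s\ge2$ it is at most $L^{Cs}n^{s/2}$, because $\sum_{i,l}(\tau_l-\tau_i)\le(s+1)^2n$. The mean of the left side of (\ref{eq:weighted}) is thus at most
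$$L^Cd_0\,n^{-c_2/2}+\sum_{s\ge2}\bigl\{L^Cn^{(1-c_2)/2}\bigr\}^s,$$
which tends to zero. Markov's inequality proves the first assertion.

\smallskip
\emph{Step 4: smaller penalties fail.} Suppose that $\tilda d=d_0$. Adding two breaks to $\tilda\cP$ leaves it admissible, so Step 1 applies to $\tilda\cP$ by (\ref{eq:linear}). Its breaks therefore satisfy $|t_j-\tau_j|\le r$, and its fitted levels are $a_j+o(1)$.

Let $c<1$. There are $n-o(n)$ indices farther than $r$ from all true breaks. The largest $|\eps_i|^2$ among them is $\{2+o_\pr(1)\}L$. With high probability this contradicts (\ref{eq:local}) for $I=\{i\}$.

Let $c<2\alpha$. Split $(t_{j-1},t_j]$ at $\lfloor(\tau_{j-1}+\tau_j)/2\rfloor$, into parts of lengths $\ell$ and $\ell'$. This lowers $Q$ by $|V_j|_W^2$, where
$$V_j=\{\ell\ell'/(\ell+\ell')\}^{1/2}(\bar y_{\rm left}-\bar y_{\rm right}).$$
As in Step 2, moving the outer ends to $\tau_{j-1}$ and $\tau_j$ changes $V_j$ by $o(\sqrt L)$. The contrasts obtained in this way are $d_0$ independent $\N_q(0,I_q)$ vectors, and their largest squared length is $\{2\alpha+o_\pr(1)\}L$. With high probability one split therefore saves more than $\beta_n$, contradicting (\ref{eq:linear}).
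\end{proof}

\section{The case of nearly $n$ windows}
\label{section:many}

In this section and the next, $q=1$ and the errors have a bounded density $g$, not necessarily normal. The relevant feature of $g$ is the scale-free number
\begin{equation}
\label{eq:lambda}
\lambda=2\sqrt2\,\sigma\int g(x)^2\,\dd x,
\end{equation}
which equals $(2/\pi)^{1/2}$ for the normal distribution. We keep the normalisation $\sigma=1$.

A partition with $n-k$ windows is obtained by joining $i$ to $i+1$ for each $i$ in a set $A$ of size $k$. Put $U_i=|y_{i+1}-y_i|/\sqrt2$. The window $\{i,i+1\}$ has residual sum of squares $U_i^2$. For any window $I$, the inequality $(x-y)^2\le2x^2+2y^2$ gives
\begin{equation}
\label{eq:edges}
\sum_{i\in I}(y_i-\bar y_I)^2\ge\tfrac12\sum_{i:\,i,i+1\in I}U_i^2.
\end{equation}

We need two facts about the $U_i$. First, $\eps_2-\eps_1$ has a continuous density, with value $\int g^2$ at zero. Hence
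\begin{equation}
\label{eq:smallU}
\Pr(U_i\le t)=\lambda t\{1+o(1)\}\quad\text{as }t\to0,
\end{equation}
unless $i$ is a true break. Second, with $K=2\sqrt2\sup g$ we have $\Pr(U_i\le t\mid y_1,\ldots,y_i)\le Kt$ for every $i$. For any distinct indices it follows that
\begin{equation}
\label{eq:jointU}
\Pr(U_{i_1}\le t,\ldots,U_{i_j}\le t)\le(Kt)^j.
\end{equation}
Let $\xi_1<\xi_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, and put
$$T_k=\xi_1^2+\cdots+\xi_k^2.$$

\begin{lemma}
\label{lemma:saturated}
Let $q=1$, and let the error density be bounded.
\begin{itemize}
\item[(i)] For each $\eta>0$ there is a $b>0$ such that, with probability at least $1-\eta$, we have $v_{n-k}\ge b(k/n)^3$ for all $1\le k<n$.
\item[(ii)] Jointly for any finite set of values of $k$, $\lambda^2n^3v_{n-k}\to T_k$ in distribution.
\item[(iii)] If $k\to\infty$ and $k=o(n)$, then $\lambda^2n^3v_{n-k}/k^3\to1/3$ in probability.
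\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $U_{(1)}\le U_{(2)}\le\cdots$ be the ordered values. By (\ref{eq:jointU}),
$$\Pr(U_{(j)}\le\theta j/n)\le\binom nj(K\theta j/n)^j\le(eK\theta)^j.$$
For small $\theta$, the sum over $j\ge1$ is below $\eta$. If none of these events occurs, (\ref{eq:edges}) gives
$$nv_{n-k}\ge\tfrac12\sum_{j\le k}(\theta j/n)^2\ge\theta^2k^3/(6n^2).$$

(ii) Count the points $\lambda nU_i$ in finitely many disjoint bounded intervals, and consider a joint factorial moment of total order $j$. Index tuples containing two neighbours or a true break are $o(n^j)$ in number, and each contributes $O(n^{-j})$ by (\ref{eq:jointU}). In the other tuples the $U_i$ are independent and satisfy (\ref{eq:smallU}). The factorial moments therefore converge to those of the unit rate Poisson process, and $(\lambda nU_{(j)})_{j\le k}$ converges in distribution to $(\xi_j)_{j\le k}$.

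For each $M$, the probability that $U_i$ and $U_{i+1}$ are both below $M/n$ for some $i$ is $O(1/n)$. With high probability, joining at the $k$ smallest $U_i$ thus produces $k$ windows of size two, so that $nv_{n-k}\le\sum_{j\le k}U_{(j)}^2$. By (\ref{eq:edges}), an optimal set $A$ then has $\max_{i\in A}U_i=O_\pr(1/n)$. With high probability it too contains no neighbours, and so $nv_{n-k}=\sum_{j\le k}U_{(j)}^2$.

(iii) Put $u_i=\lambda nU_i/k$, and measure sums of squares in units of $\{k/(\lambda n)\}^2$. We must show that the minimum over $A$ is $k/3+o_\pr(k)$. For fixed $x>0$, the number of $u_i\le x$ has mean $xk+o(k)$ by (\ref{eq:smallU}) and (\ref{eq:jointU}). Its variance is $O(k)$, since the $U_i$ are one-dependent. It is therefore $xk+o_\pr(k)$.

Call $i$ \emph{crowded} if $u_i\le3$ and the same holds for a neighbour of $i$. By (\ref{eq:jointU}), the mean number of crowded indices is $O(k^2/n)=o(k)$. With high probability, the $k$ smallest $u_i$ at uncrowded indices are all below 3, so no two of these indices are neighbours. Joining at them gives the sum of squares $k\int_0^1x^2\,\dd x+o_\pr(k)$. This is the upper bound.

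For the lower bound, take any $A$ and consider a window with at least three observations. Suppose that $\nu$ of its joins have $u_i>3$. Every uncrowded join in the window is one of these or is next to one of them, so there are at most $3\nu$ uncrowded joins. By (\ref{eq:edges}), the window has sum of squares at least $9\nu/2$, which is at least one for each uncrowded join. A window with two observations has sum of squares $u_i^2$. The total is therefore at least
$$\sum_{i\in A}\min(u_i^2,1)-\#\{\text{crowded indices}\}.$$
The sum is smallest when $A$ indexes the $k$ smallest $u_i$, and the bound is then $k/3+o_\pr(k)$.
\end{proof}

\section{The BJIC and the BIC}
\label{section:bjic}

By Lemma \ref{lemma:saturated}, a model with $n-k$ windows and $k=o(n)$ gains about $3n\log(n/k)$ in (\ref{eq:dhat}), and it pays about $n\beta_n$. The natural scale for $k$ is therefore
$$w_n=n\exp(-\beta_n/3).$$
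This equals $1$ for the BJIC and $n^{1/3}$ for the BIC.

\begin{theorem}
\label{theorem:many}
Suppose that Assumption \ref{assumption:main} holds, with $q=1$ and a bounded error density.
\begin{itemize}
\item[(i)] If $k_n/w_n\to\infty$, then $\Pr(\hatt d=\tilda d)\to1$.
\item[(ii)] Let $w_n\to\infty$, and put $k^*=(3\lambda^2)^{1/3}w_n$. If $\liminf k_n/k^*>1$, then $\Pr(\hatt d=\tilda d)\to1$. If $\limsup k_n/k^*<1$, then $\Pr(\hatt d\ge n-2k^*)\to1$.
\item[(iii)] Let $\beta_n=3\log n$, and let $k_n=k$ be fixed. Then, with $p_k=\Pr(T_k<\lambda^2)$,
$$\Pr(\hatt d=n-k)\to p_k\quad\text{and}\quad\Pr(\hatt d=\tilda d)\to1-p_k.$$
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\eta>0$. On the event in Lemma \ref{lemma:saturated}(i),
$$J_{n-j}\ge\phi(j)=\log b+3\log(j/n)+(1-j/n)\beta_n\quad\text{for all }j.$$
Let $M$ be a large constant and put $j_n=M\max(1,w_n)$. Since $c>0$, we have $j_n\beta_n/n\to0$. Hence $\phi(j_n)\ge\log b+3\log M-o(1)$, which exceeds one if $M$ is large enough. Also $\phi(n-D_n)\to\infty$, since $D_n=o(n)$ and $D_n\beta_n/n\to\infty$. The function $\phi$ is concave, so for large $n$
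\begin{equation}
\label{eq:middle}
J_{n-j}>1\quad\text{for all }j_n\le j\le n-D_n,
\end{equation}
with probability at least $1-\eta$. As $J_{\tilda d}\to0$ in probability, only the models with $j<j_n$ can compete with $\tilda d$. For these,
\begin{equation}
\label{eq:end}
J_{n-j}=\log(n^3v_{n-j}/w_n^3)+o(1)
\end{equation}
uniformly, and the main term is nondecreasing in $j$.

In case (i), the right side of (\ref{eq:end}) is at least $\log b+3\log(k_n/w_n)-o(1)$ for $j\ge k_n$. This tends to infinity.

In case (ii), Lemma \ref{lemma:saturated}(iii) shows that at $j=\lfloor\theta k^*\rfloor$, for fixed $\theta>0$, both $J_{n-j}$ and the main term in (\ref{eq:end}) tend to $3\log\theta$ in probability. If $\theta>1$, monotonicity and (\ref{eq:middle}) show that all models with $\theta k^*\le j\le n-D_n$ lose to $\tilda d$. This gives the first claim. For the second, choose $\theta<1$ above $\limsup k_n/k^*$. The model with $j=\lfloor\theta k^*\rfloor$ is then available and beats $\tilda d$, whereas those with $2k^*\le j\le n-D_n$ do not.

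In case (iii), take $M>k$. By Lemma \ref{lemma:saturated}(ii), the $J_{n-j}$ with $k\le j<M$ converge jointly to $\log(T_j/\lambda^2)$. These limits are strictly increasing in $j$ and have no atom at zero. In the limit, the winner is therefore $n-k$ when $T_k<\lambda^2$, and $\tilda d$ otherwise.

In each case we finish by letting $\eta\to0$.
\end{proof}

Since $T_1$ is the square of a unit exponential, $p_1=1-e^{-\lambda}$. No choice of error density makes this small.

\begin{corollary}
\label{corollary:half}
Under the conditions of Theorem \ref{theorem:many}, the BJIC with $d_{\max}=n-1$ satisfies
$$\lim\Pr(\hatt d=n-1)=1-e^{-\lambda}\ge1-\exp\Bigl(-\frac{6\sqrt2}{5\sqrt5}\Bigr)=0.5318\ldots$$
Equality holds for the density $g_0(x)=b_0(5-x^2)_+$, where $b_0=3/(20\sqrt5)$.
\end{corollary}

\begin{proof}
The required bound on $\int g^2$ is due to \citet{HL56}, and the argument is short. If $g$ has mean zero and variance one, then $\int gg_0\ge b_0\int(5-x^2)g=4b_0$. The density $g_0$ itself has variance one, and $\int g_0^2=4b_0$. Hence $\int g^2\ge2\int gg_0-\int g_0^2\ge4b_0=3/(5\sqrt5)$.
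\end{proof}

For normal errors we can now say when the selector is consistent, meaning that $\Pr(\hatt d=d_0)\to1$.

\begin{theorem}
\label{theorem:main}
Suppose that Assumption \ref{assumption:main} holds, with $q=1$ and normal errors.
\begin{itemize}
\item[(i)] Let $\log d_0/\log n\to\alpha$ and $\log k_n/\log n\to\kappa$, and put $c^*=\max\{1,2\alpha,3(1-\kappa)\}$. Then $\Pr(\hatt d=d_0)$ tends to one if $c>c^*$, and to zero if $c<c^*$.
\item[(ii)] The BJIC is consistent if and only if $n-d_{\max}\to\infty$. If $d_{\max}=n-k$ with $k$ fixed, it selects $d_0$ and $d_{\max}$ with limiting probabilities $1-p_k$ and $p_k$, where $p_k=\Pr(T_k<2/\pi)$.
\item[(iii)] Let $\limsup\log d_0/\log n<1$. For the BIC, $\Pr(\hatt d=d_0)$ tends to one if $\liminf k_n/(6n/\pi)^{1/3}>1$, and to zero if $\limsup k_n/(6n/\pi)^{1/3}<1$.
\end{itemize}
\end{theorem}

\begin{proof}
In (i) we have $k_n/w_n=n^{\kappa-1+c/3+o(1)}$. If $c>c^*$, this tends to infinity, and Theorems \ref{theorem:few} and \ref{theorem:many}(i) give consistency. If $c<3(1-\kappa)$, it tends to zero, and Theorem \ref{theorem:many}(ii) applies. If $c<\max(1,2\alpha)$, we use Theorem \ref{theorem:few} and the fact that $\hatt d=d_0$ implies $\tilda d=d_0$.

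In (ii) and (iii) we may pass to subsequences along which $\log d_0/\log n$ has a limit $\alpha\le1$. In both cases $c>\max(1,2\alpha)$, so $\tilda d$ is consistent. The claims follow from Theorem \ref{theorem:many} with $\lambda^2=2/\pi$. For necessity in (ii), note that if $k_n$ does not tend to infinity, it equals some fixed $k$ along a subsequence, and $p_k>0$.
\end{proof}

The need for an upper limit disappears if the variance estimator is corrected for degrees of freedom. A correction of this kind is used, with a heavier penalty, by \citet{LWZ97}.

\begin{corollary}
\label{corollary:repair}
Under the conditions of Theorem \ref{theorem:main}, the minimiser over all $d\le n-1$ of
$$n\log\{n\hatt\sigma_d^2/(n-d)\}+3d\log n$$
is consistent.
\end{corollary}

\begin{proof}
We have added the term $-n\log(1-d/n)$ to the criterion (\ref{eq:dhat}). For $d\le D_n$ this term is $o(n)$, and its increments lie strictly between 0 and 2. Theorem \ref{theorem:few} with $\beta_n=3L$ shows that, with high probability, $d_0$ beats every $d$ with $d_0<d\le D_n$. The same theorem with $\beta_n=3L+2$ shows that it beats every $d<d_0$. Its own value of the criterion is $o_\pr(n)$ by Lemma \ref{lemma:variance}.

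For $d=n-j$, on the event in Lemma \ref{lemma:saturated}(i), the criterion divided by $n$ is at least $\log b+2\log(j/n)+3(1-j/n)L$. This is concave in $j$ and tends to infinity both at $j=1$ and at $j=n-D_n$.
\end{proof}

\section{Vector observations}
\label{section:vector}

Now let $q\ge2$, and let the errors be normal with an unknown covariance matrix common to all windows. A new window brings $q$ level parameters, each charged $\log n$, and a break point, charged $2\log n$. The analogue of the BJIC thus has $\beta_n=(q+2)L$.

A new effect appears here. The determinant is small when the joined differences lie close to a common hyperplane, and the search is free to choose that hyperplane. The term $(2q-2)L/k$ in the next lemma measures what this freedom is worth. Put
$$k_q^*=\frac{2(q-1)}{q+2}\,\frac{\log n}{\log\log n}.$$

\begin{lemma}
\label{lemma:vector}
Let $q\ge2$, and let the errors be normal.
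\begin{itemize}
\item[(i)] For each $\eta\in(0,1)$ there is a $C$ such that, with high probability,
$$\log v_{n-k}\ge(q+2)\log(k/n)-(2q-2+3\eta)L/k-C\quad\text{for all }k_q^*\le k<n.$$
\item[(ii)] If $k\to\infty$ and $k=o(L)$, there is a $C$ such that, with high probability,
$$\log v_{n-k}\le(q+2)\log(k/n)-(2q-2)L/k+C.$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) Fix a partition with $n-k$ windows. An orthonormal basis of its residual space gives $R(\cP)=X^\tr X$, where $X$ is a $k\times q$ matrix of independent normal entries with unit variance and some means. The determinant is the product of the squared distances from each column to the span of the preceding ones. Given the first $j$ columns, the next factor is noncentral chi-squared with $k-j$ degrees of freedom, and so is stochastically at least as large as a central one.

Put $\rho=(k-q+1-\eta)/2$. For large $k$,
$$\E\,\{\det R(\cP)\}^{-\rho}\le\prod_{j=0}^{q-1}2^{-\rho}\,
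\frac{\Gamma((k-j)/2-\rho)}{\Gamma((k-j)/2)}\le(C/k^q)^\rho.$$
Here we used Stirling's formula and the fact that the gamma functions in the numerators do not depend on $k$. There are at most $(en/k)^k$ partitions. By Markov's inequality, the probability that one of them has
$$\det R(\cP)\le b\,k^q(k/n)^{k/\rho}$$
is at most $e^k(Cb)^\rho$. Since $\rho\ge k/4$, this is at most $e^{-k}$ for a small constant $b$. The sum over $k\ge k_q^*$ tends to zero. Finally, $k/\rho\le2+(2q-2+3\eta)/k$ for large $k$, which gives the claim.

(ii) Choose $N=\lfloor n/3\rfloor$ disjoint pairs of neighbouring observations, each inside a true window. Their differences divided by $\sqrt2$ are independent $\N_q(0,I_q)$ vectors $z_1,\ldots,z_N$. Joining the pairs in a set $A$ of size $k$ gives $R(\cP)=\sum_{i\in A}z_iz_i^\tr$.

Take $M$ unit vectors such that the sine of the angle between any two is at least $k^3/n$. This is possible with $M$ of order $(n/k^3)^{q-1}$. For each of these vectors $u$, consider the slab
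$$S_u=\{z:|z|\le1,\ |u^\tr z|\le w\}.$$
Its probability $p$ does not depend on $u$, and is of order $w$ for $w\le1$. Choose $w$ so that $Np=\mu$, where $\mu=4kM^{-1/k}$. Since $k=o(L)$, we have $\mu=o(k)$. Moreover,
\begin{equation}
\label{eq:width}
w\le C(k/n)\,n^{-(q-1)/k}.
\end{equation}
We show that with high probability some slab holds $k$ of the $z_i$.

Let $Y_u$ be the number of sets $A$ of size $k$ whose vectors all lie in $S_u$, and let $Y=\sum_uY_u$. Then
$$\E\,Y=M\binom Nkp^k\ge M(\mu/k)^k=4^k.$$
For the diagonal terms of the second moment,
$$\E\,Y_u^2=\E\,Y_u\sum_j\binom kj\binom{N-k}jp^j\le2^ke^\mu\,\E\,Y_u.$$
For $u\ne u'$, the pair $(u^\tr z_1,u'^{\,\tr}z_1)$ has density at most $n/(2\pi k^3)$. The probability $p'$ of $S_u\cap S_{u'}$ therefore satisfies $p'/p^2\le Cn/k^3$. Among all pairs of sets of size $k$, the proportion with exactly $j$ common members is at most $\binom kj(k/N)^j\le(k^2/N)^j/j!$. It follows that
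$$\frac{\E\,Y_uY_{u'}}{\E\,Y_u\,\E\,Y_{u'}}\le\sum_j\frac1{j!}\Bigl(\frac{k^2p'}{Np^2}\Bigr)^j\le e^{C/k}.$$
Hence $\E\,Y^2/(\E\,Y)^2\le e^{C/k}+2^{-k}e^\mu\to1$, and $Y>0$ with high probability.

Take $k$ vectors lying in one slab $S_u$, and use an orthonormal basis beginning with $u$. The first diagonal entry of $R(\cP)$ is at most $kw^2$, and the others are at most $k$. Hadamard's inequality gives $v_{n-k}\le(k/n)^qw^2$, and (\ref{eq:width}) completes the proof.
\end{proof}

\begin{theorem}
\label{theorem:vector}
Suppose that Assumption \ref{assumption:main} holds, with $q\ge2$, normal errors and $\beta_n=(q+2)\log n$. If $\liminf k_n/k_q^*>1$, then $\Pr(\hatt d=d_0)\to1$. If $\limsup k_n/k_q^*<1$, then $\Pr(\hatt d\ge n-2k_q^*)\to1$.
\end{theorem}

\begin{proof}
Since $c=q+2>2$, Theorem \ref{theorem:few}, applied along subsequences, shows that $\tilda d$ is consistent. By Lemma \ref{lemma:vector}(i), with high probability and for all $k\ge k_q^*$,
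$$J_{n-k}\ge\psi(k)=(q+2)(\log k-kL/n)-(2q-2+3\eta)L/k-C.$$
The function $\psi$ is concave, and $\psi(n-D_n)\to\infty$. For fixed $\theta>1$,
$$\psi(\theta k_q^*)=(q+2)\log L\,\Bigl\{1-\frac{2q-2+3\eta}{(2q-2)\theta}+o(1)\Bigr\},$$
which also tends to infinity if $\eta$ is small. So with high probability all models with $\theta k_q^*\le k\le n-D_n$ lose to $\tilda d$. This proves the first claim.

For the second, choose $\theta<1$ above $\limsup k_n/k_q^*$, and put $k=\lfloor\theta k_q^*\rfloor$. This model is available. By Lemma \ref{lemma:vector}(ii), with high probability,
$$J_{n-k}\le(q+2)\log L\,\{1-1/\theta+o(1)\}\to-\infty.$$
Hence $\hatt d>D_n$, and the first part of the proof with $\theta=2$ shows that $n-\hatt d<2k_q^*$.
\end{proof}

\section{Illustrations}
\label{section:illustrations}

The points $\xi_1,\ldots,\xi_k$ have joint density $e^{-t_k}$ on $0<t_1<\cdots<t_k$. The limiting probability $p_k$ in Theorem \ref{theorem:many}(iii) is the integral of this density over the ball of radius $\lambda$. In particular,
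$$p_1=1-e^{-\lambda},\qquad
p_2=\int_0^{\pi/4}\!\!\int_0^\lambda e^{-r\cos\omega}\,r\,\dd r\,\dd\omega.$$
Table \ref{table:limits} evaluates these formulae for four error distributions.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
error distribution & $\lambda$ & $d_{\max}=n-1$ & $d_{\max}=n-2$ \\
\hline
parabolic, $g_0$ & 0.759 & 0.532 & 0.146 \\
normal & 0.798 & 0.550 & 0.157 \\
uniform & 0.816 & 0.558 & 0.163 \\
Laplace & 1.000 & 0.632 & 0.221 \\
\hline
\end{tabular}
\medskip
\caption{Limiting probability that the BJIC selects $d_{\max}$ windows, for scalar observations.}
\label{table:limits}
\end{table}

The probabilities fall quickly with $k$. For normal errors, bounding the density by one gives
$$p_k\le\frac{2^{-k/2}}{k!\,\Gamma(k/2+1)},$$
so that $p_3<0.045$ and $p_4<0.006$. With normal errors, the BJIC can thus be run up to $d_{\max}=n-4$ with a limiting error probability below one per cent. The BIC, by contrast, must stop about $1.24\,n^{1/3}$ short of $n$.

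\section{Concluding remarks}
\label{section:remarks}

We close with some notes on the scope of the results.

\smallskip
{\sl A. The formula and the posterior.}
Our theorems concern (\ref{eq:bjic}) as a selection rule. They do not conflict with its derivation, which is for fixed $d$, and they say nothing about the exact posterior distribution of $d$. For scalar normal data satisfying Assumption \ref{assumption:main}, they justify the rule well beyond the setting of that derivation: $d_{\max}=n/2$ gives consistency, with no minimum length imposed on the fitted windows.

\smallskip
{\sl B. Boundary cases and small jumps.}
We have not treated $c=\max(1,2\alpha)$, nor the cases where the ratios in Theorems \ref{theorem:many}(ii) and \ref{theorem:vector} tend to one. Shrinking jumps are also not covered. They would widen the zones in the proof of Theorem \ref{theorem:few}, and the term $2\alpha$ in (\ref{eq:cstar}) might then have to be increased.

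\smallskip
{\sl C. Other error distributions.}
Theorem \ref{theorem:many} needs only a bounded density and a finite variance. The constants $1$ and $2\alpha$, however, come from normal tails. For the non-normal rows of Table \ref{table:limits}, the entries are therefore only lower bounds on the asymptotic probability of selecting a wrong number of windows.

\end{document}
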